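# A Nayak Bound for Identical Copies and the Limits of Learning from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds in quantum learning theory often allow each $\ell$-qubit sample to carry $\ell$ bits, although all samples are identical. We determine how much this overcounts. Suppose that $m$ copies of a $d$-dimensional state are measured adaptively, in predetermined blocks of at most $t\le m$ copies, and put $D=d\sqrt t$. At constant error probability, the best encoding conveys $(1+o(1))\,m\log(D/m)$ bits as $D/m\to\infty$. For large $d$ and $D\le m\le d^3/\sqrt t$, it conveys between $\Omega(\sqrt{mD})$ and $O(\sqrt{mD\log(2m/D)})$ bits.

We apply these bounds to learning arbitrary Boolean functions on $N=2^n$ points under Zipf's distribution, with error below $\beta/(n+1)$ for fixed $\beta<1/2$. The argument of Angrisani, Coyle and Kashefi shows that any $(n+1)$-qubit data require $\Omega(N/n)$ samples. When the sample state may depend arbitrarily on the target, we show that the optimum is $\Theta(N/\log 2t)$ for $t\le N$, and we find the leading constant as $t\to\infty$. The order $N/n$ is attained by mixed examples that reproduce classical Zipf examples exactly in the computational basis. Pure or classical data of the same size require $\Omega(N)$ samples.

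## Introduction

Valiant's probably approximately correct (PAC) model [2] measures the difficulty of a learning problem by the number of examples needed to predict well. Its quantum version [3] replaces examples by copies of a quantum state. Since $\ell$ qubits convey at most $\ell$ bits [4], [5], information theory is a natural source of lower bounds in this model [6], [7]. Angrisani, Coyle and Kashefi [1] organize such arguments around lossy data compression. They show that approximating a uniformly random $n$-bit string from $m$ copies of any $\ell$-qubit state requires $m\ell=\Omega(n)$. Their framework gives bounds for arbitrary functions under Zipf's law and for linear functions.

This bound would be the same if the $m$ states were all different. We ask how far it improves because they are equal. For pure states, the symmetric subspace gives a better bound, but mixed states behave differently. In fixed dimension $d$, the information in $m$ copies grows as $\frac{d^2-1}2\log m$ [8]. Kvashchuk et al. [9] show that copies of mixed states can be more distinguishable than copies of any pure states; see also [10]. In learning, however, $d$ grows with $m$. Tomography [11], [12] then yields codes with a constant number of bits per copy for $d\le m\le d^2$. The copy complexity of tomography with measurements on $t$ copies at a time is also known [13]–[16], but its lower bounds concern particular families of states. To our knowledge, matching bounds for the best possible encoding were not available.

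### A. Our contribution

First, we prove a PAC Nayak bound for identical copies, valid for every encoding (Theorem 3). It depends on $d$ and $t$ only through $D=d\sqrt t$. We match its leading constant when $m\ll D$. For $D\le m\le d^3/\sqrt t$, we match it up to the square root of a logarithm (Theorem 5). In these ranges, measuring $t$ copies jointly is therefore worth about $\frac12\log t$ extra qubits per copy.

Second, we find the optimal number of $(n+1)$-qubit samples, over all encodings, for the Zipf problem of [1] (Theorem 6). For unrestricted learners, counting one bit per qubit is off by a factor of $2+o(1)$. We also construct mixed labelled examples that attain the order $N/n$ (Theorem 7).

Finally, we quantify the cost of learning linear functions under the uniform distribution from samples of logarithmic size (Theorem 8).

Our codes are random, and we make no claim of computational efficiency.

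## I. Preliminaries

We write $\log$ for the binary logarithm and $H$ for the binary entropy. Throughout, $d\ge2$. Gaussian vectors are complex, centred and circularly symmetric.

**Source coding with identical copies.** Alice draws $X$ from a finite set and sends $\rho_X^{\otimes m}$, where each $\rho_x$ is a state on $\mathbb C^d$. Bob produces an output from a finite set and succeeds if it is *acceptable* for $X$. The task *requires $R$ bits* if no fixed output is acceptable with probability above $2^{-R}$. For example, recovering a uniform $n$-bit string within Hamming distance $\epsilon n$, where $\epsilon<1/2$, requires $(1-H(\epsilon))n$ bits.

Nayak's argument [5] bounds the success probability by $2^{-R}$ times the dimension of a space supporting Bob's states. This gives three bounds:

$$2^{-R}d^m,\qquad 2^{-R}\binom{m+d-1}{m},\qquad 2^{-R}\binom{m+d^2-1}{m}.\tag{1}$$

The first always holds. The second holds for pure states, by symmetry, and for commuting states, where the histogram of outcomes is a sufficient statistic. The third always holds, since Bob could be given purifications.

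**Block decoders.** A *$t$-block decoder* fixes in advance a partition of the copies into blocks of size at most $t$. It measures the blocks in turn, choosing each measurement according to the earlier outcomes, and keeps no quantum memory between blocks. For $t\ge m$ this is no restriction. Every element of its positive operator-valued measure (POVM) is separable, that is, a finite sum of tensor products of positive operators on the blocks. Our upper bound uses only this property.

We set $D=d\sqrt t$. Let $B_\delta(m,d,t)$ be the logarithm of the largest number of messages that can be encoded so that a $t$-block decoder recovers each with probability at least $1-\delta$.

**Schur–Weyl duality.** For a Young diagram $\lambda$ with $t$ boxes and $h(\lambda)$ rows, let $\Pi_\lambda$ be the isotypic projector on $(\mathbb C^d)^{\otimes t}$ [17]. It is nonzero exactly when $h(\lambda)\le d$. Its range is irreducible under the joint action of unitaries $U^{\otimes t}$ and permutations. Moreover, $M^{\otimes t}\Pi_\lambda=\Pi_\lambda M^{\otimes t}$ for every linear map $M$, including maps between different spaces.

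A vector or positive operator has *height at most $h$* if it is supported on the ranges of the $\Pi_\lambda$ with $h(\lambda)\le h$. We write $e_{ij}$ for the sum of $|i\rangle\langle j|$ over the $t$ tensor factors.

**Purification and estimation.** We use two known procedures.

- The *random purification channel* of Tang, Wright and Zhandry [18] (see [16, Theorem 1.1]). For $k\le d$ and every unit vector $\psi\in\mathbb C^d\otimes\mathbb C^k$, it maps $t$ copies of $\operatorname{Tr}_2|\psi\rangle\langle\psi|$ to $t$ copies of $(I\otimes U)\psi$, with one common Haar-random unitary $U$.
- *Hayashi's measurement* [19]. Given $q$ copies of a unit vector $\psi\in\mathbb C^a$, it returns a unit vector $\varphi$ with density proportional to $|\langle\varphi|\psi\rangle|^{2q}$. Its mean infidelity is $\mathbb E[1-|\langle\varphi|\psi\rangle|^2]=(a-1)/(q+a)$.

## Results

The upper bound replaces each codeword by a random state of rank about $\sqrt t$, whose purification has dimension about $D$. The next lemma controls the resulting loss in likelihood. For $t=1$ it is the Gaussian rounding of quadratic forms, used for example by Barvinok [20]. For entangled operators, the loss per copy turns out to depend on the height rather than on $t$.

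**Lemma 1 (Gaussian rounding).** *Let $E\succeq0$ be a nonzero operator of height at most $h$ on $(\mathbb C^d)^{\otimes t}$. Let $G$ be a matrix with $k>h$ independent Gaussian columns of covariance $A\succ0$. Then*

$$\mathbb E\ln\operatorname{Tr}[E\,(GG^\dagger)^{\otimes t}]\ \ge\ \ln\operatorname{Tr}[EA^{\otimes t}]+t\ln(k-h).$$

*Proof.* Multiplying $E$ on both sides by $(A^{1/2})^{\otimes t}$ preserves its height, so we may take $A=I$. For $Y\in\mathbb C^{k\times d}$ and $u>0$, define $M:\mathbb C^d\to\mathbb C^k\oplus\mathbb C^d$ by $Mv=(Yv,\sqrt u\,v)$. Using the Hilbert–Schmidt norm, put

$$w=M^{\otimes t}E^{1/2},\qquad \Psi(Y,u)=\ln\|w\|^2=\ln\operatorname{Tr}[E\,(Y^\dagger Y+uI)^{\otimes t}].$$

Every column of $w$ has height at most $h$.

Index the basis of the summand $\mathbb C^k$ by $i$ and that of $\mathbb C^d$ by $a$. The matrix $w$ is holomorphic in $Y$, with

$$\frac{\partial w}{\partial Y_{ia}}=\frac{e_{ia}w}{\sqrt u},\qquad \frac{\partial w}{\partial u}=\frac1{2u}\sum_a e_{aa}w.$$

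Write $\hat w=w/\|w\|$ and $\Delta=\sum_{i,a}\partial^2/\partial Y_{ia}\partial\bar Y_{ia}$. Then

$$u\,\Delta\Psi=\sum_a\sum_{i=1}^k\Big(\|e_{ia}\hat w\|^2-|\langle\hat w,e_{ia}\hat w\rangle|^2\Big),\qquad u\,\partial_u\Psi=\sum_a\langle\hat w,e_{aa}\hat w\rangle.$$

For fixed $a$, the inner sum does not depend on the orthonormal basis of $\mathbb C^k$. Choose the basis so that $\langle\hat w,e_{ia}\hat w\rangle=0$ for $i<k$, and drop the nonnegative term $i=k$. By Lemma A.2, applied to each column, the remainder is at least $(k-h)\langle\hat w,e_{aa}\hat w\rangle$. Hence

$$\Delta\Psi\ge(k-h)\,\partial_u\Psi.\tag{2}$$

Now let $Y$ have independent standard Gaussian entries. Fix $u_0>0$ and define

$$g(s)=\mathbb E\,\Psi\big(\sqrt s\,Y,\ u_0+(k-h)(1-s)\big),\qquad 0\le s\le1.$$

Along this path $e^\Psi$ is a polynomial bounded below by $u_0^t\operatorname{Tr}E$, so we may differentiate under the expectation. Gaussian integration by parts and (2) give $g'=\mathbb E[\Delta\Psi-(k-h)\partial_u\Psi]\ge0$. Thus

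$$g(1)\ge g(0)\ge\ln\operatorname{Tr}E+t\ln(k-h).$$

Letting $u_0\downarrow0$ proves the claim for $G=Y^\dagger$, by monotone convergence. ∎

We now compare every codeword with one fixed state. Put $\sigma_G=GG^\dagger/\operatorname{Tr}GG^\dagger$. Let $Q_0$ be the law of a $d\times k$ matrix with independent Gaussian columns of covariance $I/d$, and let $\omega_{q,k}=\mathbb E_{Q_0}\sigma_G^{\otimes q}$.

**Lemma 2 (Comparison with a universal state).** *Let $E=\bigotimes_bE_b$, where $E_b\succeq0$ acts on $t_b$ copies and has height at most $h_b\le k/2$. Put $q=\sum_bt_b$. For every $\theta>0$, $\nu\in[0,1]$ and state $\rho\succeq\nu I/d$, we have $\operatorname{Tr}[E\rho^{\otimes q}]\le e^\Gamma\operatorname{Tr}[E\,\omega_{q,k}]$, where*

$$\Gamma=\frac2k\sum_bt_bh_b+q\ln(1+\theta)+dk\ln\frac{1+\theta}{\nu+\theta}.$$

*Proof.* Assume $E\ne0$. The state $A=(\rho+\theta I/d)/(1+\theta)$ satisfies $\rho^{\otimes q}\preceq(1+\theta)^qA^{\otimes q}$. Let $Q$ be the law of $G$ when its columns have covariance $A$.

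Apply Lemma 1 to every block, with the same $G$. Since $\mathbb E_Q\ln\operatorname{Tr}GG^\dagger\le\ln k$ and $\ln(1-h_b/k)\ge-2h_b/k$, we obtain

$$\mathbb E_Q\ln\operatorname{Tr}[E\sigma_G^{\otimes q}]\ge\ln\operatorname{Tr}[EA^{\otimes q}]-\frac2k\sum_bt_bh_b.$$

By a change of measure and Jensen's inequality, the left side is at most $\ln\operatorname{Tr}[E\,\omega_{q,k}]+\mathrm{KL}(Q\|Q_0)$. Because $\operatorname{Tr}A=1$, this relative entropy equals $-k\ln\det(dA)$, which is at most $dk\ln\frac{1+\theta}{\nu+\theta}$. ∎

Summing over outcomes, as in Shtarkov's analysis of universal coding [21], gives our main bound. The choice $\nu=0$, with $1/\nu=\infty$, covers all encodings.

**Theorem 3 (PAC Nayak bound for identical copies).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that a task requires $R$ bits and that $\rho_x\succeq\nu I/d$ for all $x$, where $\nu\in[0,1]$. Then every $t$-block decoder succeeds with probability at most $\eta+2^{L-R}$, where*

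$$L=\begin{cases}m\log(D/m)+C_\eta m,& m\le D,\\[2pt] C_\eta\sqrt{mD\Lambda},& m\ge D,\end{cases}\qquad \Lambda=1+\ln\min\{m/D,\,1/\nu\}.$$

*Proof.* Implicit constants may depend on $\eta$. Split each POVM element into product terms. Then split each factor $E_b$ into the operators $\Pi_\lambda E_b\Pi_\lambda$, discarding the off-diagonal parts. The result is again a POVM. It has the same success probability, because each $\Pi_\lambda$ commutes with the state of its block. Each outcome $o$ now carries a diagram of height $h_b$ for each block $b$. Given $X$, that diagram has the law in Lemma A.1.

Put $\kappa=1$ if $m\le D$, and $\kappa=\sqrt{m/(D\Lambda)}\ge1$ otherwise. Let $k=\lceil16\kappa\sqrt t\rceil$, so that $D\le dk\le17\kappa D$. Call a block *tall* if $h_b>k/2$. By Lemma A.1, $\mathbb Eh_b\le4\sqrt t$, and a block is tall with probability at most $e^{4\sqrt t-k/2}\le e^{-k/4}$.

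Let $t_b$ be the block sizes, $T$ the set of copies in tall blocks, and $q=|T|$. Call an outcome *regular* if

$$\sum_bt_bh_b\le\frac{8m\sqrt t}\eta\qquad\text{and}\qquad q\le\mu:=\min\Big\{m,\frac{2m\,e^{-k/4}}{\eta}\Big\}.$$

By Markov's inequality, the outcome is regular with probability at least $1-\eta$. Our choice of $k$ also gives

$$\mu\le\sqrt{\mu m}=O(m/\kappa),\qquad \mu t=O(m).\tag{3}$$

Fix a regular outcome. Apply Lemma 2 to the blocks that are not tall, with parameters $(k,\theta,\nu)$. Apply it to the tall blocks with parameters $(2t,\theta',0)$, which is allowed because $h_b\le t$. This gives a state $\omega_T$, depending on the outcome only through $T$, such that $\operatorname{Tr}[E_o\rho_x^{\otimes m}]\le e^\Gamma\operatorname{Tr}[E_o\omega_T]$ for all $x$. Here

$$\Gamma\le\frac m{\eta\kappa}+q+(m-q)\ln(1+\theta)+dk\ln\frac{1+\theta}{\nu+\theta}+q\ln(1+\theta')+2td\ln\Big(1+\frac1{\theta'}\Big).$$

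If $m\le D$, take $\theta=D/m$ and $\theta'=\sqrt t\,D/m$. By (3),

$$\Gamma\le m\ln\frac{2D}m+\frac q2\ln t+O(m)= m\ln\frac Dm+O(m).$$

If $m\ge D$, take $\theta=dk/m$ and $\theta'=td/\mu$. The two terms containing $\theta$ sum to at most $2dk\Lambda$. Since $\ln(1+y)\le\sqrt y$, the two containing $\theta'$ sum to at most $3\sqrt{\mu td}=O(\sqrt{md})$. Hence

$$\Gamma=O\big(m/\kappa+\kappa D\Lambda+\sqrt{md}\big)=O(\sqrt{mD\Lambda}).$$

Let $\Gamma^*$ be the bound obtained in the relevant case. Regular outcomes give at most $(em/\mu)^\mu\le e^{2\sqrt{\mu m}}$ different sets $T$. The output attached to any one outcome is acceptable for a set of values of $X$ of probability at most $2^{-R}$. Therefore

$$\Pr[\text{success}]\le\eta+2^{-R}e^{\Gamma^*}\sum_T\sum_o\operatorname{Tr}[E_o\omega_T]\le\eta+2^{-R}e^{\Gamma^*+2\sqrt{\mu m}}.$$

Applying (3) once more finishes the proof. ∎

To match this bound, we let Bob recover a purifying register that Alice never sent. Random purification returns this register up to an unknown unitary. We hide a reference frame in the codeword so that Bob can estimate and undo the unitary, following the idea of sending a frame along with a message [22]. Let $\Phi=k^{-1/2}\sum_{j=1}^k|j,j\rangle$.

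**Lemma 4 (Reading a discarded register).** *Let $k\le d$, $0\le r\le t$ and $p>0$. Let $F:\mathbb C^d\to\mathbb C^k$ be a contraction known to Bob. Suppose that an unknown unit vector $\psi\in\mathbb C^d\otimes\mathbb C^k$ satisfies $(F\otimes I)\psi=\sqrt p\,\Phi$. Then Bob can turn $t$ copies of $\operatorname{Tr}_2|\psi\rangle\langle\psi|$ into $t-r$ copies of $(I\otimes V)\psi$. Here $V$ is a random unitary whose law depends only on $k,p,r$, and*

$$\mathbb E\big[1-|\langle\psi|I\otimes V|\psi\rangle|^2\big]\le\frac{4(k^2-1)}{p(r+1)}.$$

*Proof.* Bob applies random purification and obtains copies of $(I\otimes U)\psi$. On $r$ of them he performs a measurement with $F\otimes I$ as one Kraus operator. This yields $q\sim\mathrm{Bin}(r,p)$ copies of $\Phi_U=(I\otimes U)\Phi$. Hayashi's measurement returns an estimate $\varphi$ with mean infidelity at most

$$(k^2-1)\,\mathbb E\frac1{q+1}\le\frac{k^2-1}{p(r+1)}.$$

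Let $W$ be the unitary maximizing $\operatorname{Re}\langle\Phi_W|\varphi\rangle$. It is almost surely unique, and it also maximizes the modulus. Bob applies $I\otimes W^\dagger$ to the other $t-r$ copies, so $V=W^\dagger U$. The triangle inequality for trace distance gives

$$1-|\operatorname{Tr}V/k|^2=1-|\langle\Phi_W|\Phi_U\rangle|^2\le4\big(1-|\langle\varphi|\Phi_U\rangle|^2\big).$$

Write $\varphi=(I\otimes UA)\Phi$. Given $q$ and $U$, the matrix $A$ has density proportional to $|\operatorname{Tr}A|^{2q}$ on a Hilbert–Schmidt sphere, and $V^\dagger$ is its unitary polar factor. Thus the law of $V$ depends only on $k,p,r$ and is invariant under unitary conjugation. Averaging over conjugations and using Jensen's inequality gives $\mathbb E|\langle\psi|I\otimes V|\psi\rangle|^2\ge\mathbb E|\operatorname{Tr}V/k|^2$. ∎

**Theorem 5 (Codes made of identical copies).** *Fix $\gamma,\delta\in(0,1)$. There are positive constants $C_{\gamma,\delta}$, $c_\delta$ and $C_\delta$ such that the following hold.*

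1. *If $t\le m\le D$, then $B_\delta(m,d,t)\ge(1-\gamma)\,m\log(D/m)-C_{\gamma,\delta}\,m$.*
2. *If $D\le m\le d^3/\sqrt t$, then $B_\delta(m,d,t)\ge c_\delta\sqrt{mD}-C_\delta$, using only states $\rho_x\succeq I/(2d)$.*

Part 2 is essentially a consequence of known tomography algorithms [15], [16]. Its measurement is a Gaussian form of the one in [16], of the kind used by Nayak and Zhou [15]. We include a short direct analysis.

*Proof.* In both parts $t\le m$ and $\sqrt t\le d$. Divide the copies as evenly as possible into $\lceil m/t\rceil$ blocks. Their sizes $t_b$ lie in $[t/2,t]$.

*Part 1.* Put

$$\zeta=(\gamma\delta/24)^2,\qquad k=\max\{1,\lfloor\zeta^{3/2}\sqrt t\rfloor\},\qquad s=\lceil m/\zeta\rceil.$$

Then $k\le d/2$ and $k^2-1\le\zeta^3t$. The set $\mathcal U=\{k+1,\dots,d\}\times[k]$ has at least $\zeta^{3/2}D/4$ elements, so

$$\pi:=s/|\mathcal U|\le8\zeta^{-5/2}\,m/D.$$

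If $\pi>1$, then $D/m$ is bounded and the claim follows from $B_\delta\ge0$. Otherwise, let $S$ be a uniformly random $s$-element subset of $\mathcal U$. Its codeword is the first marginal of

$$\psi_S=\sqrt\zeta\,\Phi+\sqrt{\frac{1-\zeta}s}\sum_{(i,j)\in S}|i,j\rangle.$$

In each block, Bob applies Lemma 4 with $F$ the projection onto the first $k$ coordinates, $p=\zeta$ and $r=\lfloor\zeta t_b\rfloor$. The mean infidelity is at most $8\zeta$. He measures the resulting copies in the standard basis. Let $\mathcal O$ be the set of all outcomes that fall in $\mathcal U$.

Given $S$ and the unitaries $V$, the outcomes are independent. The law of each is within total variation distance

$$\zeta+\sqrt{1-|\langle\psi_S|I\otimes V|\psi_S\rangle|^2}$$

of the uniform law on $S$. We can therefore couple them with independent uniform samples from $S$, with at most $(\zeta+\sqrt{8\zeta})m$ disagreements on average. The uniform samples contain at most $m^2/(2s)$ repetitions on average, and Lemma 4 consumes at most $\zeta m$ copies. Hence

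$$\mathbb E\big[m-|\mathcal O\cap S|\big]\le6\sqrt\zeta\,m=\gamma\delta m/4.$$

By Markov's inequality, $|\mathcal O\cap S|\ge a:=(1-\gamma)m$ except with probability $\delta/4$. Lemma A.3 now gives $\lfloor\delta\,2^{-m-3}\pi^{-a}\rfloor$ codewords, each with error at most $\delta$. Together with $B_\delta\ge0$, this proves part 1.

*Part 2.* Put $K=\lceil\sqrt{mD}/(4d)\rceil$. Since $1\le\sqrt{mD}/d\le d$, we have $K\le d/2$ and $K\le5\sqrt{mD}/(4d)$. Take the rank-$K$ projectors $P_x$ of Lemma A.4 and set $\rho_x=\frac12(P_x/K+I/d)$.

For a diagram $\lambda$ with $h(\lambda)\le d$, let $Z$ be a standard Gaussian $d\times h(\lambda)$ matrix. By Schur's lemma,

$$\mathbb E\,\Pi_\lambda(ZZ^\dagger)^{\otimes t_b}=a_\lambda\Pi_\lambda,$$

and $a_\lambda>0$ because $Z$ has rank $h(\lambda)$. The operators $\Pi_\lambda(ZZ^\dagger)^{\otimes t_b}/a_\lambda$, weighted by Gaussian measure, thus form a POVM with outcomes $(\lambda,Z)$. Bob applies it to each block and computes $W=\sum_bZ_bZ_b^\dagger$. He outputs the message $y$ maximizing $\operatorname{Tr}WP_y$.

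Let $A\prec I$ be Hermitian. Multiplying the Gaussian density by $\det(I-A)^{h(\lambda)}e^{\operatorname{Tr}AZZ^\dagger}$ changes the column covariance to $\Sigma=(I-A)^{-1}$. The last displayed expectation then becomes $a_\lambda\Pi_\lambda\Sigma^{\otimes t_b}$. Put $J=\sum_bh(\lambda_b)$. Summing over diagrams and multiplying over blocks gives, when $x$ is sent,

$$\mathbb E\big[\det(I-A)^Je^{\operatorname{Tr}AW}\big]=(\operatorname{Tr}\rho_x\Sigma)^m.\tag{4}$$

Take $A=v(P_y-P_x)$ with $y\ne x$ and $0<v\le1/2$. Then $\|A\|\le v$, $\operatorname{Tr}A=0$, $\operatorname{Tr}A^2\le2Kv^2$ and $\operatorname{Tr}\rho_xA\le-v/8$. Consequently,

$$\ln\det(I-A)\ge-2Kv^2,\qquad \operatorname{Tr}\rho_x\Sigma\le1-v/8+2v^2.$$

By Lemma A.1, $\mathbb EJ\le8m/\sqrt t$. So $J\le J_0:=16m/(\delta\sqrt t)$ except with probability $\delta/2$. Also, $m+KJ_0\le21m\sqrt{m/D}/\delta$. With $v=m/(32(m+KJ_0))$, identity (4) gives

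$$\Pr[\operatorname{Tr}WP_y\ge\operatorname{Tr}WP_x,\ J\le J_0]\le e^{2v^2(m+KJ_0)-mv/8}\le e^{-\delta\sqrt{mD}/10752}.$$

A union bound allows $\lfloor\frac\delta2e^{\delta\sqrt{mD}/10752}\rfloor$ messages. Lemma A.4 supplies enough projectors, since $dK/25\ge\sqrt{mD}/100$. ∎

For fixed $\delta$ and $t\le m$, Theorem 3 with $\eta=(1-\delta)/2$ and Theorem 5 give

$$B_\delta(m,d,t)=(1+o(1))\,m\log\frac{d\sqrt t}m\qquad\text{as }\ \frac{d\sqrt t}m\to\infty.$$

For unrestricted decoders this is $(1+o(1))\,m\log(d/\sqrt m)$, half of what the last bound in (1) allows. For large $d$ and $D\le m\le d^3/\sqrt t$, the optimum among states $\rho_x\succeq I/(2d)$ is $\Theta(\sqrt{mD})$. For general states in that range, our bounds differ by a factor $O(\sqrt{\log(2m/D)})$, which we have not removed.

### A. Learning arbitrary functions under Zipf's law

Let $N=2^n$ and let $\mathcal D$ be a known distribution on $[N]$. An $(\epsilon,\delta,\mathcal D)$-PAC learner must, for every $f:[N]\to\{0,1\}$, output with probability at least $1-\delta$ a hypothesis that differs from $f$ on mass at most $\epsilon$. Let $m^*(\ell,t)$ be the least number of samples with which a $t$-block learner can do this, minimized over all assignments $f\mapsto\rho_f$ of $\ell$-qubit states.

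For uniformly random $f$, the task requires

$$R=N-\log\big|\{T\subseteq[N]:\mathcal D(T)\le\epsilon\}\big|$$

bits. Under the uniform distribution, $R=(1-H(\epsilon)+o(1))N$ for fixed $\epsilon<1/2$.

Zipf's distribution is $\mathsf{Zipf}(x)=1/(xH_N)$, where $H_N=\sum_{x\le N}1/x$. Each point has mass at least $1/(N(n+1))$. As in [1], it follows that $R\ge(1-H(\beta))N$ whenever $\epsilon<\beta/(n+1)$ and $\beta<1/2$. Counting qubits then gives a lower bound of about $R/n$ samples of $n+1$ qubits.

**Theorem 6.** *Fix $\delta,c\in(0,1)$, let $n\to\infty$, and suppose that $R\ge cN$.*

1. *With $\bar t=\min\{t,N\}$, we have $m^*(n+1,t)=\Theta(N/\log2\bar t)$. If $\bar t\to\infty$, then*
$$m^*(n+1,t)=(2+o(1))\,\frac R{\log\bar t}.$$
*In particular, the optimum for unrestricted learners is $(2+o(1))R/n$.*
2. *Fix $\alpha>1/2$ and $\tau\ge0$ with $\alpha+\tau/2<1$. If $\ell=(\alpha+o(1))n$ and $t=N^{\tau+o(1)}$, then $m^*(\ell,t)=N^{2-\alpha-\tau/2+o(1)}$.*

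*Proof.* Theorem 3 shows that learning requires $L\ge R-O(1)$. Conversely, a list of $\lceil N2^R\rceil$ random hypotheses fails to $\epsilon$-approximate some function with probability at most $2^Ne^{-N}<1$. Sending an index into a good list shows that $B_\delta\ge R+n+1$ suffices.

For the lower bounds in part 1 we may assume $m\le N$. The learner is then a $\bar t$-block decoder with $d=2N$, and Theorem 3 gives

$$R/m\le\tfrac12\log\bar t+\log(N/m)+O(1).$$

Since $R\ge cN$, this forces $N/m=O(\log2\bar t)$. Substituting back gives $R/m\le(\frac12+o(1))\log\bar t$ when $\bar t\to\infty$.

For the upper bounds, fix $\xi>0$ and take $m=\lceil(2+\xi)R/\log\bar t\rceil$. For large $\bar t$, we have $m\le N$ and $\min\{t,m\}\ge c\bar t/\log\bar t$. Theorem 5(1), with blocks of size at most $\min\{t,m\}$, gives

$$B_\delta\ge(1-\gamma-o(1))(1+\xi/2)R.$$

This exceeds $R+n+1$ once $\gamma$ is small and $\bar t$ exceeds a constant. Below that constant, Theorem 5(2) with blocks of size one shows that $O(N)$ copies suffice.

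In part 2, $D=N^{\alpha+\tau/2+o(1)}$. For small fixed $\xi>0$, both values $m=\lceil N^{2\pm\xi}/D\rceil$ lie between $D$ and $d^3/\sqrt t=d^4/D$. The larger suffices by Theorem 5(2), and the smaller does not by Theorem 3. ∎

For pure or classical samples of $n+1$ qubits, including the standard quantum examples of [3], the second bound in (1) gives $m=\Omega(N)$. The order $N/n$ therefore needs noncommuting mixed states. We next show that these states can be labelled examples in the usual sense: measured in the computational basis, they return $(x,f(x))$ with $x\sim\mathsf{Zipf}$.

**Theorem 7.** *Let $k=\lceil N^{1/4}\rceil$. There are unit vectors $g_{f,x}\in\mathbb C^k$, depending on the whole function $f$, with the following property. Let $\rho_f$ be the $(n+1)$-qubit state obtained by discarding the last register of*

$$\psi_f=\sum_{x\in[N]}\sqrt{\mathsf{Zipf}(x)}\,|x,f(x)\rangle|g_{f,x}\rangle.$$

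*Then an unrestricted learner identifies every $f$ exactly, with probability $1-o(1)$, from at most $74N/n$ copies of $\rho_f$.*

*Proof.* Take $n$ large. Call $x$ a *head* point if $x\le N^{7/8}$, and a *tail* point otherwise. The head will carry the reference frame and the tail the message.

For a head point, let $g_{f,x}=|j\rangle$, where $j\in[k]$ and $j\equiv x\pmod k$. Let $w_j$ be the mass of the head points in class $j$. The $i$-th point of the class is at most $ik$, so

$$w_j\ge\frac{\ln(N^{7/8}/k)}{kH_N}\ge\frac1{2k}.$$

With $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, define

$$|u_j\rangle=\sum_{\substack{x\text{ head}\\x\equiv j}}\sqrt{\frac{\mathsf{Zipf}(x)}{w_j}}\,|x\rangle|+\rangle,\qquad F=\sum_j\frac{|j\rangle\langle u_j|}{\sqrt{2kw_j}}.$$

The $u_j$ are orthonormal, so $F$ is a contraction. It satisfies $(F\otimes I)\psi_f=\frac12\Phi$ for every $f$.

For each tail point $x$, choose independently a uniformly random set $S_x\subseteq[k]$ of size $s=\lceil N^{1/8}\rceil$. Let $g_{f,x}$ be the uniform superposition over $S_x$, and put $S=\{(x,j):x\text{ tail},\ j\in S_x\}$. Any fixed set $T$ of pairs lies in $S$ with probability at most $\pi^{|T|}$, where $\pi=s/k\le2^{1-n/8}$.

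The learner takes $r+m'\le74N/n$ copies, with $r=\lceil N^{3/4}\rceil$ and $m'=\lceil73N/n\rceil$. It applies Lemma 4 with $p=1/4$, so the mean infidelity is $O(N^{-1/4})$. It measures $x$ and the last register of each remaining copy, and collects the pairs with $x$ in the tail into a set $\mathcal O$. The law of $\mathcal O$ depends on $S$ but not on the labels $f(x)$.

As in Theorem 5, couple these outcomes with independent measurements of $\psi_f$, with $o(m')$ disagreements on average. An outcome from $\psi_f$ lies in $S$ with probability equal to the tail mass, which is $1/8+o(1)$. Each pair in $S$ has probability at most $1/N$, so these pairs are repeated at most $m'^2/N=o(m')$ times on average. Hence $|\mathcal O\cap S|\ge m'/9$ with probability $1-o(1)$.

Lemma A.3 gives $2^N$ sets $S$, each decoded with error at most

$$o(1)+4\cdot2^{N+m'}\pi^{m'/9}\le o(1)+2^{-N/72+O(N/n)}=o(1).$$

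Assign one of them to each function $f$. ∎

### B. Learning linear functions from small samples

Learning a linear function on $\{0,1\}^n$ under the uniform distribution takes $\Theta(n)$ qubits of data [1]. Our bounds give the cost of supplying these qubits as copies of a small state.

**Theorem 8.** *Fix $\epsilon\in[0,1/2)$, $\delta\in(0,1)$ and $\alpha>1/2$, and let $\ell=(\alpha+o(1))\log n$. Let $Q$ be the least total number $m\ell$ of qubits needed to $(\epsilon,\delta)$-PAC learn linear functions under the uniform distribution, minimized over all $\ell$-qubit encodings.*

1. *For unrestricted learners, $Q=\big(\frac{2\alpha}{2\alpha-1}+o(1)\big)n$.*
2. *For $1$-block learners, $Q=\big(\frac\alpha{\alpha-1}+o(1)\big)n$ if $\alpha>1$, and $Q=n^{2-\alpha+o(1)}$ if $\alpha<1$.*

*Proof.* By Parseval's identity, a hypothesis is $\epsilon$-close to at most $(1-2\epsilon)^{-2}$ linear functions. The task therefore requires $n-O(1)$ bits, while $B_\delta\ge n$ suffices.

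For $m=\Theta(n/\log n)$, the quantity $\log(D/m)$ equals $(\alpha-\frac12+o(1))\log n$ when $t=m$. It equals $(\alpha-1+o(1))\log n$ when $t=1$. Theorems 3 and 5(1) then give the two linear estimates. If $t=1$ and $\alpha<1$, apply Theorems 3 and 5(2) at $m=\lceil n^{2\pm\xi}/d\rceil$. Both values lie in $[d,d^3]$ for small fixed $\xi>0$. ∎

## Appendix

The proofs above use four auxiliary facts, each obtained by a standard method.

**Lemma A.1 (Typical height).** *If $\{\Pi_\lambda\}$ is measured on at most $t$ copies of a state, then $\mathbb Ee^{h(\lambda)}\le e^{4\sqrt t}$. In particular, $\mathbb Eh(\lambda)\le4\sqrt t$.*

*Proof.* The height is distributed as the length of the longest strictly decreasing subsequence of a word with independent letters drawn from the spectrum of the state (see [12]). Any $j$ given positions are strictly decreasing with probability at most $1/j!$. Thus $\Pr[h\ge j]\le t^j/(j!)^2$, and

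$$\mathbb Ee^h\le\sum_j\frac{(et)^j}{(j!)^2}\le e^{2\sqrt{et}}\le e^{4\sqrt t}.$$

The second claim follows from Jensen's inequality. ∎

**Lemma A.2 (A Casimir inequality).** *Let $|1\rangle,\dots,|s\rangle,|a\rangle$ be orthonormal vectors in a finite-dimensional space $\mathcal V$. If $w\in\mathcal V^{\otimes t}$ has height at most $h$, then*

$$\sum_{i=1}^s\|e_{ia}w\|^2\ge(s+1-h)\,\langle w,e_{aa}w\rangle.$$

*Proof.* Restrict the representation to the group $GL_{s+1}$ of the span of these vectors, and then to the group $GL_s$ of the first $s$. By the branching rule [17], the vectors of height at most $h$ form an orthogonal sum of subspaces labelled by pairs of diagrams $\beta\subseteq\alpha$. Here $\alpha$ has at most $h$ rows, and the $q=|\alpha|-|\beta|$ boxes of $\alpha/\beta$ lie in distinct columns. On such a subspace, $e_{aa}=q$ and $\sum_{i\le s}e_{ii}=|\beta|$.

Let $c(\cdot)$ be the sum, over boxes, of column index minus row index. The Casimir operator $C_s=\sum_{i,j\le s}e_{ij}e_{ji}$ acts as $s|\beta|+2c(\beta)$. Likewise, $C_{s+1}$ acts as $(s+1)|\alpha|+2c(\alpha)$.

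Put $T=\sum_{i\le s}e_{ai}e_{ia}$. The relation $[e_{ia},e_{ai}]=e_{ii}-e_{aa}$ gives

$$C_{s+1}-C_s=2T+|\beta|-sq+q^2.$$

Hence $T$ acts as the scalar $sq-\binom q2+c(\alpha/\beta)$. The boxes of $\alpha/\beta$ occupy distinct columns and lie in the first $h$ rows, so $c(\alpha/\beta)\ge\binom q2-(h-1)q$. Thus $T\succeq(s+1-h)e_{aa}$ on every summand. ∎

The next lemma is a random coding argument for unordered samples; compare [23].

**Lemma A.3 (Codes from sparse sets).** *Let $S$ be a random subset of a finite set, with $\Pr[T\subseteq S]\le\pi^{|T|}$ for every $T$, where $\pi\le1$. Suppose that a channel maps $S$ to a set $\mathcal O$ of size at most $m$, with $\Pr[|\mathcal O\cap S|<a]\le\xi$. Then for every $M$ there is a code with $M$ codewords, each decoded with error at most $2\xi+4M2^m\pi^a$.*

*Proof.* Draw $2M$ independent sets $S_y$. Decode to the unique $y$ with $|\mathcal O\cap S_y|\ge a$, if there is one. A set that was not sent is independent of $\mathcal O$. By a union bound over subsets of $\mathcal O$, it passes the test with probability at most $2^m\pi^a$. Some choice of sets therefore has average error at most $\xi+2M2^m\pi^a$. Keep the $M$ codewords with the smallest errors. ∎

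**Lemma A.4 (Packing of subspaces).** *For $1\le K\le d/2$, there are at least $e^{dK/25}$ rank-$K$ projectors on $\mathbb C^d$ with $\operatorname{Tr}P_xP_y\le3K/4$ for all $x\ne y$.*

*Proof (following [24]).* Let $Z$ be a standard Gaussian $d\times K$ matrix, and let $P$ project onto its range. By unitary invariance, $\mathbb E[ZZ^\dagger\mid P]=dP$. For a fixed rank-$K$ projector $Q$, Jensen's inequality gives

$$\mathbb E\,e^{(d/3)\operatorname{Tr}QP}\le\mathbb E\,e^{(1/3)\operatorname{Tr}QZZ^\dagger}=(3/2)^{K^2}.$$

Hence

$$\Pr[\operatorname{Tr}QP>3K/4]\le e^{-dK/4}(3/2)^{dK/2}\le e^{-dK/25}.$$

By a union bound, any such family with fewer than $e^{dK/25}$ members can be extended. ∎
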